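# A sharp limit on the benefit of task-tuned coding levels in a model of cerebellar learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Xie et al. (2023) found that the best coding level for a cerebellum-like network depends on the task, and they left heterogeneous thresholds for future work. Here we determine, up to absolute constants, how much tuning thresholds to the task can achieve. The model has infinitely many rectified linear neurons with Gaussian weights, a least squares readout with optional ridge, and $P$ noiseless training patterns uniform on the sphere in $D\ge3$ dimensions. We consider all targets with at least half their power outside the affine functions. One network, with Gaussian thresholds and a task-independent ridge, has error within a factor $O(V)$ of the best threshold distribution and ridge on every such target. Here $V=\min(L^{2/3},D^{1/2})$, and $L\ge2$ is the least degree with at least $P$ monomials in $D$ variables. No task-independent network achieves a smaller order. A task-independent network with one shared threshold loses a factor of order at least $V^2/\log^2(2V)$.

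## Introduction

Classical theories hold that cerebellar granule cells support learning through sparse activity (*Marr, 1969; Albus, 1971; Babadi and Sompolinsky, 2014*). *Xie et al., 2023* showed that this conclusion depends on the task. In their model, a threshold shared by all granule cells sets the coding level, the fraction of cells that are active. Dense codes favor slowly varying targets and sparse codes favor rapidly varying ones. They proposed that cerebellar regions may adjust coding level to the task.

That analysis locates an optimum within a one-parameter family. It does not bound the value of reaching the optimum, or say what a larger family could achieve. Thresholds may differ across cells, which can improve performance (*Spanne and Jörntell, 2013*). Heterogeneity might therefore make tuning much more powerful. It might also make tuning unnecessary, by allowing one population to serve every task.

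We settle this question up to constant factors for the infinitely wide model with noiseless, nonlinear targets. We construct a network that is chosen without knowledge of the task, and we prove a lower bound on the error of every competing threshold distribution. The two differ by a factor of at most $C\sqrt D$, and also at most $C(\log P)^{2/3}$. We determine the exact order of this factor for all $D\ge3$ and $P\ge2$. The proofs concern the actual generalization error and do not use the replica approximation.

## Results

Task variables $x$ are uniform on the unit sphere in $\mathbb R^D$, and we write $d=D-1\ge2$. A neuron with threshold $\theta$ responds with $h(x)=(J\cdot x-\theta)_+$, where $J\sim\mathcal N(0,I)$. An infinite layer of such neurons has kernel $K_\theta(x\cdot x')=\mathbb E\,h(x)h(x')$. Heterogeneous thresholds and gains give
$$K_\mu=\int K_\theta\,d\mu(\theta),$$
where $\mu$ is any nonzero positive measure with $K_\mu(1)<\infty$.

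The readout sees a target $g\in L^2$ at $P\ge2$ independent uniform patterns $X$ and predicts
$$\hat g=K_\mu(\cdot,X)\,(K_\mu(X,X)+\alpha I)^{+}g(X).$$
The ridge $\alpha\ge0$ may be zero, which gives minimum-norm least squares. We call the pair $(\mu,\alpha)$ a *network*. Its error is $\mathrm{Error}_{\mu,\alpha}(g)=\mathbb E\|g-\hat g\|^2/\|g\|^2$.

An affine target needs no expansion layer, and a nearly linear network learns it with arbitrarily small error once $P>D$. We therefore let $g_{\ge2}$ be the part of $g$ orthogonal to the affine functions, and call $g\neq0$ *nonlinear* if $\|g_{\ge2}\|^2\ge\|g\|^2/2$. The cost of not knowing the task is
$$\mathrm{Regret}(\mu,\alpha)=\sup_{g\text{ nonlinear}}\ \frac{\mathrm{Error}_{\mu,\alpha}(g)}{\inf_{\mu',\alpha'}\mathrm{Error}_{\mu',\alpha'}(g)}.\tag{1}$$
Every network may depend on $D$ and $P$. Only the competitor in the denominator may depend on $g$.

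The answer involves the frequency $L$ that $P$ patterns can resolve:
$$H_k=\binom{k+d}{k},\qquad L=\min\{k\ge2:H_k\ge P\},\qquad V=\min(L^{2/3},D^{1/2}).\tag{2}$$
We also set $s_k=k(k+d-1)/d$. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

### One network is nearly optimal for every nonlinear task

**Theorem 1.** *Let $\mu_*$ be a Gaussian distribution with positive variance, and let $\alpha_*=s_L^{-3/2}$. For all $D\ge3$ and $P\ge2$, every target with $g_{\ge2}\ne0$, and every network $(\mu,\alpha)$,*
$$\mathrm{Error}_{\mu_*,\alpha_*}(g)\le C\,V\,\frac{\|g\|^2}{\|g_{\ge2}\|^2}\,\mathrm{Error}_{\mu,\alpha}(g).$$
*The constant depends only on the mean and variance of $\mu_*$. In particular, $\mathrm{Regret}(\mu_*,\alpha_*)\le CV$.*

The mean of $\mu_*$ is free, so this network can have any prescribed overall coding level. The theorem also holds for Gaussian process targets, with all squared norms replaced by their expectations.

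The factor $V$ is bounded when $D$ is fixed, however large $P$ becomes. It is also bounded when $P$ grows as a fixed power of $D$. In all cases $V\le C(\log P)^{2/3}$, since $H_k\ge2^{\min(k,d)}$.

### No task-independent network does better

**Theorem 2.** *For all $D\ge3$ and $P\ge2$ and every network $(\mu,\alpha)$, there are a spherical harmonic $g$ of frequency at least $2$, a single threshold $\theta\ge0$, and a ridge $\alpha'$ such that*
$$\mathrm{Error}_{\mu,\alpha}(g)\ge c\,V\,\mathrm{Error}_{\delta_\theta,\alpha'}(g).$$

Together, Theorems 1 and 2 give
$$\boxed{\ \inf_{\mu,\alpha}\mathrm{Regret}(\mu,\alpha)\asymp\min\big(L^{2/3},D^{1/2}\big).\ }\tag{3}$$
The competitor in Theorem 2 belongs to the shared-threshold family of Xie et al. That family therefore already realizes the full worst-case advantage of knowing the task.

### Heterogeneous thresholds matter in high dimension

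**Theorem 3.**

*(a) Fix $D\ge3$ and $\theta\ne0$. Then $\mathrm{Regret}(\delta_\theta,s_L^{-3/2})\le C(D,\theta)$ for all $P\ge2$.*

*(b) For all $D\ge3$, $P\ge2$, $\theta\in\mathbb R$ and $\alpha\ge0$,*
$$\mathrm{Regret}(\delta_\theta,\alpha)\ge c\,V^2/\log^2(2V).$$

In fixed dimension, any shared coding level other than $1/2$ is thus within a constant factor of optimal on all nonlinear tasks. When $V$ is large, no shared threshold attains the order in Equation 3.

### Two bounds on learning curves explain the limit

Write a kernel as $K(t)=\sum_nb_nt^n$, with $b_n\ge0$ summable. Let $\lambda_k$ be its eigenvalue on the $N_k$ spherical harmonics of frequency $k$. Let $E_k$ be the squared error averaged over an orthonormal basis of these harmonics. The error on any target is a weighted average of the $E_k$ (see Methods).

The first bound says that the tail of the kernel acts as a ridge, wherever the training patterns lie.

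**Proposition 1.** *There is an absolute constant $a\ge2$ with the following property. Put*
$$m=\lceil a\max(s_k,s_L)\rceil,\qquad \kappa=\sum_{n\ge m,\ n\equiv k\ (\mathrm{mod}\ 2)}b_n,$$
*and let $\lambda_k^<$ be the frequency-$k$ eigenvalue of $\sum_{n<m}b_nt^n$. If $\lambda_k^<\le q\kappa$ with $q\ge0$, then for every $\alpha\ge0$ and every set of $P$ patterns,*
$$E_k\ge\tfrac14(1+2Pq)^{-2}.$$

The second is an upper bound of the same form for random patterns, with no logarithmic loss.

**Proposition 2.** *Suppose $\sum_{n\ge m}b_n\le C_0(1+m)^{-3/2}$ for all $m\ge0$. Let $\alpha=s_L^{-3/2}$ and suppose $\lambda_k>0$. For $P$ independent uniform patterns, in expectation,*
$$E_k\le C(1+P\lambda_k/\alpha)^{-2},$$
*where $C$ depends only on $C_0$.*

Performance is therefore governed by the ratio of an eigenvalue to the tail. For threshold $\theta$, the coefficient $b_n$ is proportional to the square of a Hermite function at $\theta$. This function peaks at its turning point $\theta^2\approx4n$, where its square exceeds the typical size by a factor $n^{1/3}$. Each frequency mixes coefficients over a relative range of about $D^{-1/2}$, which caps the enhancement at $D^{1/4}$. Squaring the smaller of these two gains gives $V$.

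## Discussion

For nonlinear, noiseless targets in the infinitely wide model, the best threshold depends on the task, but the benefit of finding it has a sharp limit. A fixed spread of thresholds loses only the factor in Equation 3, and every task-independent network loses that much.

### Relation to earlier theories

*Xie et al., 2023* derived the thresholded kernel and compared coding levels using the error formula of *Canatar et al., 2021* and *Simon et al., 2021*. *Dorrell and Latham, 2026* used the same kernel viewpoint to study structured connectivity. Eigenvalue decay for rectified linear kernels in fixed dimension is known (*Bach, 2017; Bietti and Bach, 2021; He et al., 2026*). So is the fact that random thresholds restore the odd harmonics missing at $\theta=0$ (*Basri et al., 2019*).

Rigorous learning curves on the sphere are available when $P$ is polynomial in $D$ (*Ghorbani et al., 2021; Xiao et al., 2022; Misiakiewicz and Saeed, 2024; Lu et al., 2026*). Saturation bounds are available for a fixed kernel with noisy labels (*Li et al., 2023*). These results can be much more precise than ours in their regimes. Equation 3 needs bounds that are uniform over kernels, ridges, frequencies, dimensions and sample sizes. We know of no earlier comparison of this kind.

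Several ideas in the proofs come from elsewhere. Lemma 5 extends the Schur product inequality of *Vybíral, 2020*, which was applied to quadrature by *Hinrichs et al., 2021* and sharpened by *Khare, 2021*. Bounding error through the overlap of target and prediction follows *Simon et al., 2021*. The leave-one-out step is standard (see *Mourtada and Rosasco, 2022*). *Krieg and Sonnleitner, 2024* showed, in fixed dimension, that gaps between random points need not cost a logarithm in mean error.

### Assumptions and extensions

We have not evaluated the constants. Our results therefore do not contradict the differences between coding levels that Xie et al. observed at $D=3$ and $P=30$, which may matter biologically.

Our task-independent network uses a prescribed ridge. Its competitors may be unregularized, but we do not prove Theorem 1 with $\alpha_*=0$. Finite width, label noise, sparse connectivity and other activation functions are outside the theorems. So is random categorization tested on noisy copies of the training patterns.

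### Implications for cerebellar coding

In this model, variability of thresholds within a population can largely substitute for adjusting coding level between tasks. A large difference in performance between two shared coding levels does not by itself show that adjustment is needed. The informative comparison is between a tuned population and a fixed heterogeneous one.

## Methods

### Frequency decomposition

Let $Q_k$ be the ultraspherical polynomial with $Q_k(1)=1$. Then $K=\sum_kN_k\lambda_kQ_k$, and each $Q_k(x\cdot y)$ is positive semidefinite (*Atkinson and Han, 2012*).

Let $g_k$ be the frequency-$k$ component of $g$. A uniformly random rotation of $g$ has covariance $\sum_k\|g_k\|^2Q_k$. The readout is linear in $g$, and rotating $g$ does not change its expected error. Hence, with $E_k$ averaged over $X$,
$$\mathrm{Error}(g)=\sum_k\|g_k\|^2E_k\big/\|g\|^2.\tag{4}$$

### Hermite functions

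Let $\varphi$ be the standard normal density and $\psi_j=\mathrm{He}_j\sqrt{\varphi/j!}$. The coefficients of $K_\theta$ are the squared normalized Hermite coefficients of $(\cdot-\theta)_+$ (*Daniely et al., 2016*). Integrating by parts twice gives
$$b_n(\theta)=\frac{\varphi(\theta)\,\psi_{n-2}(\theta)^2}{n(n-1)}\qquad(n\ge2).\tag{5}$$
For $\theta\ge0$ we also have $b_0,b_1\le C\varphi(\theta)$. We use three classical facts.

**(H1)** Mehler's formula: for $|t|<1$,
$$\sum_j\psi_j(\theta)^2t^j=(2\pi(1-t^2))^{-1/2}\exp\Big(-\frac{\theta^2(1-t)}{2(1+t)}\Big).$$

**(H2)** For all $\theta$, $\psi_j(\theta)^2\le C(|4j+2-\theta^2|+(j+1)^{1/3})^{-1/2}$. For $\theta^2>8j+4$, $\psi_j(\theta)^2\le Ce^{-c\theta^2}$ (*Askey and Wainger, 1965; Muckenhoupt, 1970*).

**(H3)** As $j\to\infty$, $j^{1/12}\psi_j(2\sqrt j+yj^{-1/6})\to\mathrm{Ai}(y)$, locally uniformly in $y$ (*Szegő, 1975*, Theorem 8.22.9).

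### Reference scales

For $k\ge2$ and $n\ge1$, define
$$\beta_k=\frac1{k\,s_k^{3/2}N_k},\qquad z_k=Ps_L^{3/2}\beta_k,\qquad G_k=\min(k^{1/3},D^{1/4}),$$
$$W_\theta(n)=\big(|4-\theta^2/n|+n^{-2/3}\big)^{-1/2}.$$
Thus $V=G_L^2$.

## Appendix 1

### 1 Frequencies as a random walk

The recurrence
$$tQ_k=u_kQ_{k+1}+(1-u_k)Q_{k-1},\qquad u_k=\frac{k+d-1}{2k+d-1}\in[\tfrac12,1],$$
defines a birth–death chain $Y_n$ started at $0$ (compare *Karlin and McGregor, 1959*). It satisfies $t^n=\mathbb E\,Q_{Y_n}(t)$. The frequency-$k$ eigenvalue of $t^n$ is
$$\tau_{n,k}=\frac{\Pr(Y_n=k)}{N_k}=\frac{n!\,\Gamma(D/2)}{2^n\,(\frac{n-k}2)!\,\Gamma(\frac{n+k+D}2)}\tag{A1}$$
when $n-k$ is even and nonnegative, and is zero otherwise. Thus $\lambda_k=\sum_nb_n\tau_{n,k}$.

We have $Q_k'(1)=s_k$ and $Q_k''(1)=d\,s_k(s_k-1)/(d+2)$. Differentiating the recurrence at $t=1$ shows that $s_{Y_n}-n$ is a martingale. Let $T_k$ be the hitting time of $k$. Optional stopping, and differentiating $t^n=\mathbb EQ_{Y_n}$ twice, give
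$$\mathbb ET_k\le s_k,\qquad \mathbb Es_{Y_n}^2\le2n^2.\tag{A2}$$

We also use the elementary bounds
$$(1+k/d)^d\le H_k\le(e(1+k/d))^d,\qquad(1+d/k)^k\le H_k\le(e(1+d/k))^k,$$
$$\frac{d\,H_k}{k+d}\le N_k\le H_k,\qquad\sum_{j\le k}N_j\le2H_k.$$

**Lemma 1.** *There is an absolute $a\ge2$ such that $H_n\ge16H_k^2$ whenever $k\ge1$ and $n\ge as_k$. Moreover, $\tau_{n,k}\le1/(4P)$ for all $k$ and all $n\ge as_L$.*

*Proof.* Note that $s_k\ge\max(k,k^2/d)$. If $k\ge d/20$, then $H_k\le(21ek/d)^d$ and $H_n\ge(ak^2/d^2)^d$, so $a=16(21e)^2$ suffices. Otherwise $y=d/k>20$, and
$$H_n\ge H_{20k}\ge(1+y/20)^{20k}\ge(16e^2(1+y)^2)^k\ge16H_k^2.$$

By (A1), $\tau_{n,k+2}\le\tau_{n,k}$ and $\tau_{n,1}=\tau_{n+1,0}$. For even $n$,
$$\tau_{n,0}=\prod_{j<n,\ j\text{ odd}}(1+d/j)^{-1}\le H_n^{-1/2}.$$
Hence $\tau_{n,k}\le H_n^{-1/2}\le1/(4H_L)\le1/(4P)$ for $n\ge as_L$. ∎

Next we describe which powers contribute to a frequency $k\ge2$. Let $\xi_1,\xi_2,\xi_3$ be independent gamma variables with shapes $(k+1)/2$, $(k+2)/2$ and $d/2$. Given these, let $I$ be Poisson with mean $\zeta=\xi_1\xi_2/\xi_3$. This is the generalized Waring distribution (*Irwin, 1968*). Put $\nu=\nu_k=k+2I$.

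**Lemma 2.** *For any coefficients $b_n\ge0$,*
$$\mathbb E\Big[b_\nu\max\Big(1,\frac{\nu}{2k+D}\Big)\Big]\le N_k\lambda_k\le\frac4k\,\mathbb E[\nu b_\nu].\tag{A3}$$
*In addition:*

*(i) $\mathbb E\nu^{-5}\le Cs_k^{-5}$ and $\Pr(\nu\le Cs_k)\ge1/2$.*

*(ii) $n\Pr(\nu=n)\le C\sqrt d$ for every $n$.*

*(iii) If $8\le k\le d^{3/4}$, then $\mathbb E\nu=k+\frac{(k+1)(k+2)}{d-2}$ and $\operatorname{Var}\nu\le Ck^{2/3}$.*

*Proof.* Integrating out $\xi_1$, and then the beta-prime variable $\xi_2/\xi_3$, gives
$$\Pr(I=i)=u_0\cdots u_{k+1}\,\frac{(k+1)_{2i}}{4^i\,i!\,(k+1+D/2)_i},$$
where $(\cdot)_i$ is the rising factorial. Since $\Pr(Y_k=k)=u_0\cdots u_{k-1}$, comparison with (A1) yields
$$\Pr(Y_n=k)=\frac{n+k+D}{(2k+D)\,u_ku_{k+1}}\,\Pr(\nu=n).$$
For $n\ge k$ the prefactor lies between $\max(1,n/(2k+D))$ and $4n/k$. This proves (A3).

(i) If $k\le20d$, then $\nu\ge k\ge cs_k$. Otherwise
$$\mathbb E(1+I)^{-5}\le5!\,\mathbb E\zeta^{-5}\le C(d/k^2)^5\le Cs_k^{-5}.$$
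For the upper tail, $\xi_3\ge cd$ with probability at least $3/4$, and then $\mathbb E[I\mid\xi_3]\le Ck^2/d$. Apply Markov's inequality.

(ii) A Poisson probability is at most $\zeta^{-1/2}$, so $\Pr(I=i)\le(\mathbb E\zeta^{-1})^{1/2}\le2\sqrt d/k$. The density of $\log\zeta$ is bounded by the maximum density of $\log\xi_3$, which is at most $\sqrt d$. For $i\ge1$ this gives
$$\Pr(I=i)\le\sqrt d\int_0^\infty\frac{e^{-y}y^{i-1}}{i!}\,dy=\frac{\sqrt d}{i}.$$
Combine the two bounds, using $n=k+2i$.

(iii) Gamma moments give the mean. They also give $\operatorname{Var}I=\mathbb E\zeta+\operatorname{Var}\zeta\le C(k^2/d+k^3/d^2)\le Ck^{2/3}$. ∎

**Lemma 3.** *For $k\ge2$ and every $\theta$,*
$$\sum_nn^{-5/2}\tau_{n,k}\ge c\beta_k,\qquad\sum_nn^{-5/2}W_\theta(n)\,\tau_{n,k}\le CG_k\beta_k.$$

*Proof.* The first bound follows from (A3), part (i), and $\max(1,s_k/(2k+D))\ge cs_k/k$.

For the second, (A3) reduces the claim to $\mathbb E[\nu^{-3/2}W_\theta(\nu)]\le CG_ks_k^{-3/2}$. Since $W_\theta(n)\le n^{1/3}$, part (i) gives this with $s_k^{1/3}$ in place of $G_k$. That suffices when $k\le D^{3/4}$.

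For larger $k$, put $\Delta=W_\theta(\nu)^{-2}$ and take $\varepsilon\le1$. The event $\Delta\le\varepsilon$ forces $\nu\ge1/\varepsilon$ and $\theta^2/(4+\varepsilon)\le\nu\le\theta^2/(4-\varepsilon)$. At most $2\varepsilon\theta^2$ integers qualify, and by (ii) each has probability at most $C\sqrt d/\theta^2$. Thus $\Pr(\Delta\le\varepsilon)\le C\varepsilon\sqrt d$, and so $\mathbb E\Delta^{-3/4}\le Cd^{3/8}$. Hölder's inequality now gives
$$\mathbb E[\nu^{-3/2}\Delta^{-1/2}]\le(\mathbb E\nu^{-9/2})^{1/3}(\mathbb E\Delta^{-3/4})^{2/3}\le Cs_k^{-3/2}d^{1/4}.\qquad∎$$

### 2 Kernel coefficients at an arbitrary threshold

Let $\kappa_m^+(\theta)$ and $\kappa_m^-(\theta)$ be the sums of $b_n(\theta)$ over even and odd $n\ge m$, respectively. Put $\epsilon_+=1$ and $\epsilon_-=\min(1,m\theta^2)$.

**Lemma 4.** *For all real $\theta$ and $m\ge2$:*

*(a) $\sum_{n\ge m}b_n(\theta)\le C\varphi(\theta)m^{-3/2}$.*

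*(b) $\kappa_m^\pm(\theta)\ge c\,\varphi(\theta)\,\epsilon_\pm\,(m+\theta^2)^{-3/2}$.*

*(c) For $2\le n<m$, with the sign given by the parity of $n$,*
$$b_n(\theta)\le Cm^{3/2}\kappa_m^\pm(\theta)\,n^{-5/2}W_\theta(n).$$

*(d) If $k$ exceeds an absolute constant and $k\le d^{3/4}$, some $\theta>0$ satisfies $\lambda_k(\theta)\ge c\,\varphi(\theta)\,k^{1/3}\beta_k$.*

*Proof.* Let $S_\pm(\delta)$ be the sum of $\psi_j(\theta)^2e^{-\delta j}$ over even or odd $j$. By (H1),
$$S_\pm(\delta)=\frac{e^{-\frac12\theta^2\tanh(\delta/2)}\,\big(1\pm e^{-\theta^2/\sinh\delta}\big)}{\sqrt{8\pi(1-e^{-2\delta})}}.$$
The sum of $\psi_j^2$ over $j\le m$ of the given parity is therefore at most $eS_\pm(1/m)\le C\epsilon_\pm\sqrt m$. Summing (5) over dyadic blocks proves (a).

For $\delta\le1$ we have $((j+1)(j+2))^{-1}\ge c\delta^2e^{-\delta j}$. Hence
$$\kappa_m^\pm\ge c\varphi\,\delta^2\big(S_\pm(\delta)-C\epsilon_\pm\sqrt m\big).$$
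At $\delta=1/(B(m+\theta^2))$ with $B\ge1$, we have $S_\pm(\delta)\ge c\epsilon_\pm\sqrt{B(m+\theta^2)}$. A large absolute $B$ proves (b).

For (c), (H2) gives $\psi_{n-2}^2\le Cn^{-1/2}W_\theta(n)$. Together with (b), this settles the case $\theta^2\le8m$, $\epsilon_\pm=1$. Two cases remain.

- Suppose $\theta^2>8m$. Then $\psi_{n-2}^2\le Ce^{-c\theta^2}\le C|\theta|^{-3}n^{-1/2}W_\theta(n)$, and (b) applies.
- Suppose $n$ is odd and $m\theta^2<1$. The identity $\psi_j'=\sqrt j\,\psi_{j-1}-\theta\psi_j/2$, together with (H2) and $\psi_{n-2}(0)=0$, gives
$$\psi_{n-2}(\theta)^2\le C\theta^2\sqrt n\qquad(n\text{ odd},\ |\theta|\le1).\tag{A4}$$
This is at most $C\epsilon_-n^{-1/2}$. Since $W_\theta(n)\ge c$ here, (b) applies again.

For (d), let $\bar n=\mathbb E\nu_k\asymp k$. By Lemma 2(iii), $|\nu_k-\bar n|\le Ck^{1/3}$ with probability at least $1/2$. On that event, put $j=\nu_k-2$. The interval $[2\sqrt j,\,2\sqrt j+j^{-1/6}]$ then lies in the deterministic interval
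$$\mathcal I=\{\theta:|\theta-2\sqrt{\bar n}|\le C'k^{-1/6}\}.$$
By (H3), $\int_{\mathcal I}\psi_j^2\ge ck^{-1/3}$. By (A3) and (5), the average of $N_k\lambda_k(\theta)/\varphi(\theta)$ over $\mathcal I$ is at least $ck^{-2}k^{-1/6}$. Since $N_k\beta_k\le k^{-5/2}$, some $\theta\in\mathcal I$ works. ∎

For $\mu_*=\mathcal N(\theta_0,\sigma^2)$, integrating (5) and (H1) over $\theta$ gives
$$K_{\mu_*}''(t)=\frac{\exp\big(-\theta_0^2/(1+t+2\sigma^2)\big)}{2\pi\sqrt{(1-t)(1+t+2\sigma^2)}}.$$
This is $(1-t)^{-1/2}$ times a function that is analytic in $|t|<1+2\sigma^2$ and positive at $t=1$. All $b_n(\mu_*)$ are positive, so Darboux's method gives
$$b_n(\mu_*)\asymp(n+1)^{-5/2}\qquad(n\ge0),\tag{A5}$$
with constants depending only on $\theta_0$ and $\sigma$.

### 3 Lower bound for arbitrary training patterns

Write $\circ$ for the entrywise product. A correlation matrix is a positive semidefinite matrix with unit diagonal.

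**Lemma 5.** *Let $Z\succeq0$ be a $P\times P$ matrix. Let $M$ be a convex combination of matrices $R\circ R$, where each $R$ is a real correlation matrix. Then for every $\varepsilon>0$,*
$$\operatorname{tr}\big[Z\,(Z\circ M+\varepsilon I)^{-1}\big]\le P.$$

*Proof.* The map $\Phi(A)=R\circ A$ is positive, unital, and self-adjoint for the trace inner product. For positive unital maps and $A\succ0$, the inequality of *Choi, 1974* states that $\Phi(A)^{-1}\preceq\Phi(A^{-1})$. Applying it to $\Phi(A)$ gives
$$\operatorname{tr}[A\,\Phi(\Phi(A))^{-1}]\le\operatorname{tr}[A\,\Phi(\Phi(A)^{-1})]=\operatorname{tr}[\Phi(A)\Phi(A)^{-1}]=P.$$
By convexity of the matrix inverse, $\operatorname{tr}[A(A\circ M)^{-1}]\le P$. Take $A=Z+\varepsilon I$, for which $A\circ M=Z\circ M+\varepsilon I$. ∎

**Proof of Proposition 1.** If $\kappa=0$, then $\lambda_k=0$ and $E_k\ge1$. Assume $\kappa>0$. We may also assume $\alpha>0$, since for fixed $X$ the prediction is continuous as $\alpha\downarrow0$.

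Let $n\ge m$ have the parity of $k$. The strong Markov property at $T_k$ gives
$$t^n=Q_k(t)\,\mathbb E[t^{\,n-T_k};\,T_k\le n]+\mathbb E[Q_{Y_n}(t);\,T_k>n].$$
The last term is a positive semidefinite kernel. The exponent $n-T_k$ is even, and $\Pr(T_k\le n)\ge1/2$ by (A2).

Let $Z=(Q_k(x_i\cdot x_j))_{ij}$. Let $\Sigma$ be $\alpha I$ plus the Gram matrix of $\sum_{n\ge m,\,n\equiv k}b_nt^n$. Summing the last identity over $n$ shows that $\Sigma\succeq\alpha I+\frac\kappa2Z\circ M$, with $M$ as in Lemma 5. Therefore
$$\operatorname{tr}(Z\Sigma^{-1})\le2P/\kappa.$$

Let $\Psi$ be the $P\times N_k$ matrix of an orthonormal basis of frequency-$k$ harmonics evaluated at $X$, so that $\Psi\Psi^\top=N_kZ$. The mean inner product of a basis function with its prediction is
$$\chi=\frac{\lambda_k}{N_k}\operatorname{tr}\big[\Psi^\top(K(X,X)+\alpha I)^{-1}\Psi\big].$$
We have $K(X,X)+\alpha I\succeq\lambda_k^<\Psi\Psi^\top+\Sigma$. The matrix $\Theta=\Psi^\top\Sigma^{-1}\Psi$ has mean eigenvalue at most $2P/\kappa$. The Woodbury identity and concavity of $y/(1+\lambda_k^<y)$ give
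$$\chi\le\frac{\lambda_k}{N_k}\operatorname{tr}\big[\Theta(I+\lambda_k^<\Theta)^{-1}\big]\le\frac{2P\lambda_k}{\kappa+2P\lambda_k^<}.$$
Lemma 1 gives $\lambda_k\le\lambda_k^<+\kappa/(4P)$. Hence $1-\chi\ge\frac12(1+2Pq)^{-1}$. Finally, $E_k\ge(1-\chi)^2$ by the Cauchy–Schwarz inequality. ∎

### 4 Upper bound for random training patterns

In this section constants may depend on $C_0$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, and write $K_y=K(\cdot,y)$. For a finite set $X$, define
$$A_X=\Big(I+\alpha^{-1}\sum_{y\in X}K_y\otimes K_y\Big)^{-1},\qquad c_X(x,y)=\langle K_x,A_XK_y\rangle_{\mathcal H}.$$
The posterior variance is
$$v_X(x)=c_X(x,x)=\min_u\Big(\Big\|K_x-\sum_{y\in X}u_yK_y\Big\|_{\mathcal H}^2+\alpha|u|^2\Big).\tag{A6}$$
It is at most $K(1)\le C_0$, and it decreases when points are added. Also $|c_X(x,y)|^2\le v_X(x)v_X(y)$.

#### 4.1 A local variance estimate

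Let $\mathcal C$ be the cap of geodesic radius $r\le1$ about $x$. Its probability satisfies $(r/\pi)^d\le|\mathcal C|\le r^d$.

**Lemma 6.** *There is an integer $n_0\le C^d$ such that, with probability at least $1/2$, a set $X$ of $n_0$ independent uniform points of $\mathcal C$ satisfies*
$$v_X(x)\le C(\alpha+d^{-3/2}r^3),\qquad\sup_{y\in\mathcal C}v_X(y)\le C(\alpha+r^3).\tag{A7}$$

*Proof.* Identify $K_y$ with the feature vector $(\sqrt{b_n}\,y^{\otimes n})_n$. Write $y=tx+y_\perp$ with $y_\perp\perp x$. Expand
$$K_y=K_x+Ty_\perp+\rho_y,\qquad Ty_\perp=\big(\sqrt{b_n}\,n\operatorname{Sym}(x^{\otimes(n-1)}\otimes y_\perp)\big)_n.$$
The $n$th component of $\rho_y$ has squared norm $b_n$ times
$$(1-t^n)^2+n(1-t^2)(1-t^{n-1})^2+\Pr(\mathrm{Bin}(n,1-t^2)\ge2).$$
On $\mathcal C$ this is at most $C\min(n^2r^4,nr^2)$. The tail assumption then gives $\|\rho_y\|^2\le Cr^3$.

*The bound on the whole cap.* The projections $y_\perp$ lie in a ball of radius $\sin r$. Cover it by $9^d$ balls of radius $\frac14\sin r$ centered in it. Each receives a projected sample with probability at least $8^{-d}/2$. For $n_0=C^d$ with $C$ large, all are hit with probability at least $3/4$. The convex hull of the projections then contains the centered ball of radius $\frac12\sin r$.

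Put $\ell(y)=(1,y_\perp/r)\in\mathbb R^{d+1}$. On this event, every vector $w\in\mathbb R^{d+1}$ can be written as
$$w=\sum_yu_y\ell(y)\qquad\text{with}\qquad\|u\|_1\le C|w|.\tag{A8}$$
Taking $w=\ell(y_0)$ leaves only remainder terms in (A6). This proves the second bound in (A7) at each $y_0\in\mathcal C$.

*The bound at the center.* Put $\Omega=4d/r$ and
$$F(\omega)=\Pr\Big(\mathrm{Bin}\Big(2d,\ \frac{\sin^2(\omega/\Omega)}{(\omega/\Omega)^2}\Big)\ge d\Big).$$
This function is even and entire of exponential type $r$. For real $\omega$ it satisfies
$$0\le F\le1,\qquad1-F(\omega)\le(\omega/\Omega)^2,\qquad F(\omega)\le(2\Omega/\omega)^{2d}.$$
The eigenvalues of the spherical Laplacian are $ds_j$. Define
$$\Lambda(y)=\sum_jF(\sqrt{ds_j})\,N_jQ_j(x\cdot y).$$
By the Paley–Wiener theorem and the unit propagation speed of the wave equation, $\Lambda$ is supported in $\mathcal C$ (*Cheeger et al., 1982*).

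Summing $N_jF^2$ over dyadic blocks gives $\|\Lambda\|_{L^2}^2\le(C\Omega/d)^d\le(C/r)^d$. Since $F(0)=1$ and $\Lambda$ is zonal, $\int\Lambda\ell=\ell(x)$. Thus $\int\Lambda\rho_y=\int\Lambda K_y-K_x$, and (A2) gives
$$\Big\|\int\Lambda\rho_y\Big\|^2=\sum_jN_j\lambda_j\big(1-F(\sqrt{ds_j})\big)^2\le\sum_nb_n\min\Big(1,\frac{2n^2d^2}{\Omega^4}\Big)\le Cd^{-3/2}r^3.$$

Use the weights $u_y^0=|\mathcal C|\Lambda(y)/n_0$. For a large enough base in $n_0=C^d$,
$$\mathbb E|u^0|^2=|\mathcal C|\,\|\Lambda\|_{L^2}^2/n_0\le d^{-3/2}.$$
For any Hilbert-valued function $f$ on $\mathcal C$, the sum $\sum u_y^0f(y)$ has mean $\int\Lambda f$ and variance at most $d^{-3/2}\sup\|f\|^2$. So, with probability at least $3/4$,
$$|u^0|^2+\Big|\sum u^0_y\ell(y)-\ell(x)\Big|^2+r^{-3}\Big\|\sum u_y^0\rho_y\Big\|^2\le Cd^{-3/2}.$$
By (A8), a correction of $\ell^1$ norm at most $Cd^{-3/4}$ removes the defect in $\ell$. Inserting the corrected weights in (A6) proves the first bound. ∎

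#### 4.2 Test error is controlled by training error

**Proof of Proposition 2.** Let $g$ be the vector of orthonormal frequency-$k$ harmonics divided by $\sqrt{N_k}$, so that $|g(x)|=1$ everywhere. The prediction error is $e_X=A_Xg$, taken componentwise.

Keep $\alpha=s_L^{-3/2}$ fixed. For $p\ge P$ uniform patterns, define
$$\mathrm{test}(p)=\mathbb E|e_X(x)|^2,\qquad\mathrm{train}(p)=\mathbb E|e_X(x_1)|^2.$$
Let $\mathcal E$ and $\mathcal T$ be their suprema over $p\ge P$. Note that $\mathcal E\le K(1)/\lambda_k<\infty$.

The normal equations give
$$\sum_{y\in X}|e_X(y)|^2+\alpha\|e_X\|_{\mathcal H}^2=\frac\alpha{\lambda_k}\langle e_X,g\rangle_{L^2}.$$
Comparison with the zero predictor gives $\mathrm{train}(p)\le1$ and $\alpha\|\hat g\|_{\mathcal H}^2\le p$. Hence
$$\mathcal T\le\min(1,\eta\sqrt{\mathcal E}),\qquad\eta=\alpha/(P\lambda_k).$$
Since $\alpha/P\le C\min(1,\eta)$, it suffices to prove
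$$\mathcal E\le C\mathcal T+C(\alpha/P)^2.\tag{A9}$$

The resolvent identity gives, for any two pattern sets,
$$e_X(x)=e_{X'}(x)+\alpha^{-1}\Big(\sum_{y\in X'\setminus X}-\sum_{y\in X\setminus X'}\Big)c_X(x,y)\,e_{X'}(y).\tag{A10}$$
Taking $X'=X\cup\{x\}$ shows that the event $v_X(x)\le C_1\alpha$ contributes at most $(1+C_1)^2\mathcal T$ to $\mathrm{test}(p)$. It remains to treat large variance. A constant $B\ge4$ will be fixed in Case 2.

*Case 1: $P\le B^d$.* The bounds on $H_{L-1}$ give $L\le Bd+1$, and then $s_L\le CL\le C\log P$. Let $J\ge0$ be the largest integer with $as_J\le L-1$. Then $J+1\ge cs_L$, and Lemma 1 gives $\sum_{j\le J}N_j\le\sqrt P$.

Take $n_1=\lceil\sqrt P/\alpha\rceil$ uniform patterns. In (A6), use the weights $u_y=n_1^{-1}\sum_{j\le J}N_jQ_j(x\cdot y)$. Splitting into bias and variance, and using $Y_n\le n$,
$$\mathbb Ev(x)\le\sum_{j>J}N_j\lambda_j+\frac{(K(1)+\alpha)\sqrt P}{n_1}\le\sum_{n>J}b_n+C\alpha\le C\alpha.$$
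Divide the $p$ patterns into blocks of size $n_1$. Markov's inequality and monotonicity give $\Pr(v_X(x)>C_1\alpha)\le2^{-\lfloor p/n_1\rfloor}$ for a suitable $C_1$.

We always have $|e_X(x)|^2\le Cp/\alpha$. The remaining contribution is thus at most $C(p/\alpha)2^{-p/n_1}$. This is at most $C(\alpha/P)^2$ for all $p\ge P$, because $1/\alpha\le C(\log P)^{3/2}$. So (A9) holds.

*Case 2: $P>B^d$.* Here $L\ge3$, and $H_{L-1}<P$ gives $s_L\le dP^{2/d}$. Put $B_j=2^jB$ and $r_j=B_jP^{-1/d}$, for those $j\ge0$ with $r_j\le1$. Then
$$r_j^3\le B_j^3d^{3/2}\alpha.$$
Let $\mathcal C_j$ be the cap of radius $r_j$ about $x$. Let $\mathcal B_j$ be the event that the patterns in $\mathcal C_j$, taken alone, violate (A7) at that radius.

Suppose $\mathcal C_j$ contains $n$ patterns. Dividing them into blocks and applying Lemma 6 bounds the conditional probability of $\mathcal B_j$ by $4\cdot2^{-n/n_0}$. The same bound holds if the location of one of these patterns is also given.

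If $\mathcal B_0$ does not occur, then $v_X(x)\le CB^3\alpha$, which we have already treated. Otherwise let $j$ be the largest index for which $\mathcal B_j$ occurs. Then
$$v_X\le U_j\alpha\ \text{ on }\mathcal C_j,\qquad U_j=CB_j^3d^{3/2},$$
with $C$ independent of $B$. This follows from (A7) at the next radius, or from $v_X\le C_0$ if there is no next radius.

For each fixed $j$, form $X'$ by replacing the $n$ patterns in $\mathcal C_j$ with $n+5$ fresh uniform points of $\mathcal C_j$. Write $e'=e_{X'}$. On the event that $j$ is the largest such index, (A10) gives
$$|e_X(x)|^2\le U_j^2(2n+6)\Big(|e'(x)|^2+\sum_{y\in X'\cap\mathcal C_j}|e'(y)|^2+\sum_{y\in X\cap\mathcal C_j}|e'(y)|^2\Big).$$
Given $X'$, the removed patterns are independent and uniform in $\mathcal C_j$. Multiply the right side by $\mathbf 1_{\mathcal B_j}$ and average over them. The result is at most
$$CU_j^2(n+5)^2\,2^{-n/n_0}\Big(|e'(x)|^2+\sum_{y\in X'\cap\mathcal C_j}|e'(y)|^2+\frac1{|\mathcal C_j|}\int_{\mathcal C_j}|e'|^2\Big).$$

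Relative to a set of $p+5$ independent uniform patterns, the set $X'$ has density
$$\frac{\Pr(\mathrm{Bin}(p,|\mathcal C_j|)=n)}{\Pr(\mathrm{Bin}(p+5,|\mathcal C_j|)=n+5)}\le\Big(\frac{n+5}{p\,|\mathcal C_j|}\Big)^5.$$
Use $\sup_n(n+5)^72^{-n/n_0}\le Cn_0^7$, change measure, and average over $x$. The three terms in parentheses become
$$2\,\mathrm{test}(p+5)+(p+5)\,|\mathcal C_j|\,\mathrm{train}(p+5).$$
Since $p|\mathcal C_j|\ge(B_j/\pi)^d\ge1$, index $j$ contributes at most
$$CU_j^2n_0^7\,(p|\mathcal C_j|)^{-4}(\mathcal E+\mathcal T)\le C_2^d\,B_j^{6-4d}(\mathcal E+\mathcal T)\le(C_2/B_j)^d(\mathcal E+\mathcal T).$$
The last step uses $d\ge2$. The constant $C_2$ is independent of $B$.

Choose $B=\max(4,4C_2)$. These contributions then sum to at most $\frac12(\mathcal E+\mathcal T)$. Taking the supremum over $p$ and using $\mathcal E<\infty$ proves (A9). ∎

### 5 Proofs of the theorems

#### 5.1 The task-independent network

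Fix any network and any $k\ge2$, and take $m,\kappa$ from Proposition 1. Multiply Lemma 4(c) by $\tau_{n,k}$, sum using Lemma 3, and integrate over $\mu$. This gives $\lambda_k^<\le Cm^{3/2}G_k\beta_k\kappa$.

If $k\le L$, then $m\le Cs_L$, and Proposition 1 gives
$$E_k\ge c(1+G_kz_k)^{-2}.\tag{A11}$$
If $k>L$, then $m\le Cs_k$ and $P\le H_k$, so
$$Pm^{3/2}G_k\beta_k\le\frac{CG_kP}{kN_k}\le CG_k\Big(\frac1k+\frac1d\Big)\le C.$$
In that case $E_k\ge c$. In both cases,
$$E_k\ge cV^{-1}(1+z_k)^{-2}.\tag{A12}$$

For $\mu_*$, (A5) and Lemma 3 give $\lambda_k\ge c\beta_k$ for $k\ge2$. Also $\lambda_0,\lambda_1\ge c/D\ge c\beta_j$ for every $j\ge2$. Proposition 2 applies by (A5), and yields
$$E_k^*\le C(1+z_k)^{-2}\quad(k\ge2),\qquad E_0^*,E_1^*\le C\inf_{j\ge2}(1+z_j)^{-2}.\tag{A13}$$
Therefore
$$\sum_k\|g_k\|^2E_k^*\le C\frac{\|g\|^2}{\|g_{\ge2}\|^2}\sum_{k\ge2}\|g_k\|^2(1+z_k)^{-2}.$$
Equations 4 and (A12) prove Theorem 1. ∎

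#### 5.2 Sharpness

For $\theta\ge0$, the kernel $K_\theta/\varphi(\theta)$ satisfies the hypothesis of Proposition 2 with an absolute $C_0$, by Lemma 4(a). We give this network the ridge $\alpha'=\varphi(\theta)s_L^{-3/2}$. Put
$$k_0=\big\lfloor\min\big((L-1)/4,\ d^{3/4}/2\big)\big\rfloor.$$

If $k_0$ is below an absolute constant, then $V$ is bounded. Take $k=2$ and $\theta=0$. Since $\lambda_2(0)\ge b_2(0)\tau_{2,2}\ge c\beta_2$, Proposition 2 and (A11) prove Theorem 2.

Assume from now on that $k_0$ is large, so that $V\asymp k_0^{2/3}$. For $2\le k\le2k_0$,
$$z_k\ge\frac{P}{kN_k}\ge\frac{H_{4k_0}}{2k_0H_{2k_0}}\ge\frac{(3/2)^{2k_0}}{2k_0}\ge k_0.\tag{A14}$$
For each $k\in[k_0,2k_0]$, Lemma 4(d) and Proposition 2 supply a single-threshold network with
$$E_k\le Ck_0^{-2/3}z_k^{-2}.\tag{A15}$$

Now fix any network $(\mu,\alpha)$. All even $k\in[k_0,2k_0]$ have the same $m$ and $\kappa$ in Proposition 1. We have $\sum_kN_k\tau_{n,k}=1$, and $\tau_{n,k}=0$ for $n<k$. Lemma 4(c) therefore gives
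$$\sum_{\substack{k_0\le k\le2k_0\\k\text{ even}}}N_k\lambda_k^<\le Cm^{3/2}\kappa\,\sup_\theta\sum_{n\ge k_0}n^{-5/2}W_\theta(n)\le Cm^{3/2}\kappa\,k_0^{-3/2}.$$
The last step uses $\sum_{y\le n\le2y}W_\theta(n)\le Cy$ on each dyadic block.

In this range $N_k\beta_k\asymp k_0^{-5/2}$. Some even $k$ therefore has $\lambda_k^<\le Cm^{3/2}\beta_k\kappa$. Proposition 1 and (A14) give $E_k\ge cz_k^{-2}$ for that $k$. Comparing with (A15) proves Theorem 2. ∎

#### 5.3 Shared thresholds

**Proof of Theorem 3(a).** Here constants depend on $D$ and $\theta$. By Lemma 4(a,b), a sufficiently large $B$ gives
$$\sum_{k^2\le n\le Bk^2,\ n\equiv k}b_n(\theta)\ge ck^{-3}\qquad(k\ge2).$$
By (A1), $\tau_{n,j+2}/\tau_{n,j}=(n-j)/(n+j+D)$ and $\tau_{n,0}\asymp n^{-d/2}$ for even $n$. Hence $\tau_{n,k}\ge ck^{-d}$ throughout this sum. It follows that $\lambda_k\ge ck^{-d-3}\asymp\beta_k$.

Also $\lambda_0,\lambda_1>0$. Proposition 2 thus gives (A13) for this network, and the argument of Section 5.1 applies with $V\le\sqrt D$. ∎

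**Proof of Theorem 3(b).** Regret is at least $1$, so we may assume $k_0$ is large. Put $m=\lceil as_L\rceil\ge k_0$, and let $C_3$ be a large absolute constant. There are three cases.

*Large thresholds: $\theta^2\ge4\log k_0$.* Take $k=2$. Lemma 4(b) gives
$$b_2=\varphi^2/2\le Cm^{3/2}\kappa\,\varphi(\theta)(1+\theta^2)^{3/2}\le Cm^{3/2}\kappa/k_0.$$
For even $n$ with $2<n<m$, Lemma 4(c) gives $nb_n\le Cm^{3/2}\kappa$. Moreover, $\Pr(\nu_2>2)=1-u_0u_1u_2u_3\le C/d$. By (A3), $\lambda_2^<\le Cm^{3/2}\kappa\beta_2/k_0$.

*Small thresholds: $\theta^2\le C_3/k_0$.* Take $k=3$. By (A4) and Lemma 4(b), every odd $n\ge3$ satisfies
$$nb_n\le Cm^{3/2}\kappa\max(\theta^2,1/m).$$
By (A3), $\lambda_3^<\le Cm^{3/2}\kappa\beta_3/k_0$.

In both cases, Proposition 1 and (A14) give $E_k\ge ck_0^2z_k^{-2}$. Comparing with (A13) for $\mu_*=\mathcal N(0,1)$ gives regret at least $ck_0^2$, which is more than required.

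*Intermediate thresholds: $C_3/k_0<\theta^2<4\log k_0$.* For even $j$, put $a_j=(-1)^{j/2}\psi_j(\theta)$. The recurrence $\theta\psi_{j+1}=\sqrt{j+2}\,\psi_{j+2}+\sqrt{j+1}\,\psi_j$ and (H2) give
$$|a_{j+2}-a_j|\le C|\theta|k_0^{-3/4}\qquad(j\ge k_0-2).$$

When $a_j\neq0$, its sign is determined by the parity of the number of zeros of $\psi_j$ in $(0,|\theta|)$. This number changes by at most one from $j$ to $j+2$, because the squared positive zeros are rescaled Laguerre zeros and interlace. By Sturm comparison for $\psi_j''+(j+\frac12-y^2/4)\psi_j=0$, the number equals $|\theta|\sqrt j/\pi+O(1)$ for $j\asymp k_0$. If $C_3$ is large enough, $a_j$ therefore vanishes or changes sign at some $j_0\in[1.3k_0,1.7k_0]$. Consequently,
$$\psi_j(\theta)^2\le C\theta^2k_0^{-3/2}(1+|j-j_0|)^2\qquad(j\text{ even},\ j\ge k_0-2).$$

By Lemma 2(iii), some even $k\in[k_0,2k_0]$ has $|\mathbb E\nu_k-j_0|\le C$. For this $k$, (A3) and the variance bound give
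$$N_k\lambda_k\le C\varphi\,k^{-2}\,\mathbb E\,\psi_{\nu_k-2}(\theta)^2\le C\varphi\,\theta^2k_0^{-1/3}N_k\beta_k.$$
Lemma 4(b) gives $\kappa\ge c\varphi m^{-3/2}$. Proposition 1 and (A14) then yield
$$E_k\ge c\,k_0^{2/3}(\log k_0)^{-2}z_k^{-2}.$$
Dividing by (A15) gives regret at least $ck_0^{4/3}/\log^2k_0\asymp V^2/\log^2(2V)$. ∎
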